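# A SHORT PROOF OF TIBA'S FORMULA FOR SUBDIFFERENTIALS OF COMPOSED FUNCTIONS ON REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and main result.** Let $X$ and $V$ be real Banach spaces, with $X$ reflexive, and let $X'$, $V'$ be their duals. We write $\|\cdot\|$ for every norm, $(\cdot,\cdot)$ for every duality and $[\cdot,\cdot]$ for an ordered pair.

Fix a proper, convex, lower semicontinuous function $\varphi:V\to\,]-\infty,+\infty]$, and let $\operatorname{Dom}\varphi$ be the set where it is finite. The subdifferential $\partial\varphi(w)$ consists of the functionals $p\in V'$ satisfying

$$\varphi(w)+(y-w,p)\le\varphi(y),\qquad\forall y\in V.$$

Given a bounded linear operator $A:X\to V$, with range $R(A)$ and adjoint $A^*$, put

$$\psi(x)=\varphi(Ax),\qquad x\in X.\tag{1.1}$$

Our purpose is to give a short proof of the following result.

**Theorem 1.** *Let $X,V,A,\varphi$ be as above. Let $V_1$ be a closed subspace of $V$ and $V_1^\perp\subset V'$ its annihilator. Assume that*

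$$\text{for each } v\in V_1 \text{ there are } \xi\in X,\ \delta>0 \text{ with } A\xi+\delta v\in\operatorname{Dom}\varphi,\tag{1.2}$$

*and that, for some constant $c>0$,*

$$\|q\|\le c\,\|A^*q\|,\qquad\forall q\in V_1^\perp.\tag{1.3}$$

*Then*

$$\partial\psi(x)=A^*\partial\varphi(Ax),\qquad\forall x\in X.\tag{1.4}$$

This contains the main theorem of Tiba [10]. There $X=V=V_1\oplus V_2$, the range of $A$ meets the interior of $\operatorname{Dom}\varphi\cap V_1$ relative to $V_1$, and the restriction of $A^*$ to $V_1^\perp$ has a bounded inverse. The interior condition gives (1.2), with the same $\xi$ for all $v$, and the bounded inverse gives (1.3). The complement $V_2$ will not be needed. Closedness of $V_1$ is implicit in the direct sum of [10] and cannot be omitted (see the Remark in Section 2).

The proof in [10] shows that $A^*\partial\varphi(A\,\cdot)$ is maximal monotone, by regularizing $\varphi$ and solving equations involving the duality mapping. Theorem 1 can also be deduced from general duality theory, so only the proof is offered as new. Indeed, by the closed range theorem (1.3) implies $R(A)+V_1=V$. Then (1.2) makes $\operatorname{Dom}\varphi-R(A)$ absorbing, which is the condition of Rockafellar [6] and Robinson [5], later weakened by Attouch and Brezis [1].

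The proofs we know under that condition are of two kinds. Those of the first kind bound a marginal function by an open mapping theorem for convex sets, and then apply the Hahn–Banach theorem ([5]; for a concise version see [8], Lemmas 1, 2 and Theorem 4). Those of the second kind show that an infimal convolution of conjugate functions is exact and lower semicontinuous, and apply the biconjugation theorem. They then pass from conjugates to subdifferentials and from sums to compositions ([1], [4], and [2] in Hilbert spaces).

We use none of these intermediate results. We separate the epigraph of $\varphi$ from an affine image of the *unit ball* of $X$. This image is weakly compact, so the separation needs no interior point, and the hyperplane is automatically nonvertical. The outcome is a single inequality, (2.2) below, which yields both the a priori bound and the conclusion. The argument depends on the reflexivity of $X$, which is assumed in [10] but not in [1] or [5].

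Several ingredients have precedents. The existence of approximate multipliers without any qualification condition is known from Hiriart-Urruty and Phelps [3] and Thibault [9]. Bounding dual variables by the uniform boundedness principle is the device of [1] (see also [4], Lemma 3.2), whose argument is the closest to ours. Estimating a functional first on $V_1$ and then by (1.3) is the idea of [10].

Section 2 gives the proof. In Section 3 we recover from it the abstract optimality conditions of [10].

**2. Proof of Theorem 1.** We use only the following facts of linear functional analysis (see [7], Chapters 2 and 3).

(a) *Hahn–Banach.* Let $E$, $K$ be disjoint nonempty convex subsets of a Banach space, with $E$ closed and $K$ weakly compact. Then some continuous linear functional $f$ satisfies $f(e)<f(k)$ for all $e\in E$, $k\in K$. Also, a continuous linear functional on a subspace has an extension of the same norm.

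(b) *Banach–Steinhaus.* A pointwise bounded family of continuous linear functionals on a Banach space is bounded in norm.

(c) *Alaoglu.* A bounded, weak-star closed subset of a dual Banach space is weak-star compact. In particular, the closed unit ball of a reflexive space is weakly compact.

The inclusion $A^*\partial\varphi(Ax)\subset\partial\psi(x)$ follows by taking $y\in R(A)$ in the definition of $\partial\varphi(Ax)$.

Conversely, let $z\in\partial\psi(x)$. By (1.2) with $v=0$ the function $\psi$ is proper, so $\varphi(Ax)$ is finite. Replacing $\varphi$ by $\varphi(Ax+\cdot)-\varphi(Ax)$ preserves the hypotheses, with $\xi-x$ in place of $\xi$. We may therefore assume that $x=0$ and $\varphi(0)=0$, so that

$$(u,z)\le\varphi(Au),\qquad\forall u\in X.\tag{2.1}$$

For $\varepsilon>0$, let $P_\varepsilon$ be the set of all $p\in V'$ such that

$$(y,p)+\|A^*p-z\|\le\varphi(y)+\varepsilon,\qquad\forall y\in V.\tag{2.2}$$

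By the definition of the dual norm, (2.2) is equivalent to

$$(y-Au,p)\le\varphi(y)-(u,z)+\varepsilon,\qquad\forall y\in\operatorname{Dom}\varphi,\quad\|u\|\le1.\tag{2.3}$$

Hence $P_\varepsilon$ is weak-star closed.

*Each $P_\varepsilon$ is nonempty.* The convex set

$$K=\{[Au,(u,z)-\varepsilon]:\ \|u\|\le1\}\subset V\times\mathbb R$$

is weakly compact, being a continuous affine image of the unit ball of $X$. By (2.1) it does not meet the closed convex set $E=\{[y,t]:\varphi(y)\le t\}$. So (a) gives $p\in V'$ and $s\in\mathbb R$ with

$$(y,p)-s\,\varphi(y)<(Au,p)-s\big((u,z)-\varepsilon\big),\qquad\forall y\in\operatorname{Dom}\varphi,\quad\|u\|\le1.$$

Taking $y=0$ and $u=0$ shows that $s>0$. Thus $p/s$ satisfies (2.3).

*The set $P_1$ is bounded.* Let $p\in P_1$. With $y=0$, (2.2) gives $\|A^*p\|\le m$, where $m=\|z\|+1$. Given $v\in V_1$, choose $\xi,\delta$ as in (1.2). With $y=A\xi+\delta v$, (2.2) gives

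$$\delta\,(v,p)\le\varphi(A\xi+\delta v)+1+m\|\xi\|.$$

The right side is finite and independent of $p$, and the same reasoning applies to $-v$. By (b), the restrictions to $V_1$ of all $p\in P_1$ have norm at most some $M$. Extend the restriction of $p$ to $\tilde p\in V'$ with $\|\tilde p\|\le M$. Then $p-\tilde p\in V_1^\perp$, and (1.3) gives

$$\|p\|\le M+c\,\|A^*(p-\tilde p)\|\le M+c\,(m+\|A\|M).$$

By (c), the nested nonempty sets $P_\varepsilon$, $0<\varepsilon\le1$, are weak-star compact, so they have a common point $p$. It satisfies (2.2) with $\varepsilon=0$. Taking $y=0$ we get $A^*p=z$, and then (2.2) says that $p\in\partial\varphi(0)$. This proves (1.4). ∎

**Remark.** A merely algebraic direct sum would not suffice in [10]. Take $X=V=\ell^2$, $A=0$ and $\varphi(y)=\sum_{n\ge1}(ny_n+1/n)^2$. Then $V_1=\operatorname{Dom}\varphi$ is a dense subspace and $V_1^\perp=\{0\}$, so the interior condition and (1.3) hold trivially. Here $\partial\psi(0)=\{0\}$. However, $\partial\varphi(0)$ is empty, since every coordinate of a subgradient would have to equal $2$.

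**3. Applications to abstract control problems.** We keep $X$, $V$ and $A$ as in Section 1, and give $V\times X$ the maximum norm. For a proper, convex, lower semicontinuous cost $L:V\times X\to\,]-\infty,+\infty]$, set $\Gamma(u)=L(Au,u)$. The next two statements are the abstract applications given in [10].

**Theorem 2.** *Assume that*

$$Au_0\in\operatorname{int}\operatorname{Dom}L(\cdot,u_0)\quad\text{for some } u_0\in X.\tag{3.1}$$

*Then*

$$\partial\Gamma(u)=\{A^*r+q:\ [r,q]\in\partial L(Au,u)\},\qquad\forall u\in X.\tag{3.2}$$

*Proof.* Apply Theorem 1 to $L$, the operator $\mathcal Au=[Au,u]$ and the subspace $V_1=V\times\{0\}$. Condition (3.1) gives (1.2) with $\xi=u_0$. Since $\mathcal A^*[r,q]=A^*r+q$ and $V_1^\perp=\{0\}\times X'$, condition (1.3) holds with $c=1$. ∎

Now let $B:X\to V$ be bounded and linear. Let $\Lambda$ be a closed, densely defined linear operator in $V$ with a bounded inverse defined on all of $V$. Consider the problem

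$$\inf\{L(y,u):\ y\in\operatorname{Dom}\Lambda,\ u\in X,\ \Lambda y=Bu\}.\tag{3.3}$$

**Corollary.** *Assume (3.1) for $A=\Lambda^{-1}B$. A pair $[y,u]$ with $\Lambda y=Bu$ solves (3.3) if and only if there is $p\in\operatorname{Dom}\Lambda^*$ such that*

$$[-\Lambda^*p,\ B^*p]\in\partial L(y,u).$$

*Proof.* The pair is optimal exactly when $0\in\partial\Gamma(u)$. By (3.2), this means that $q=-B^*(\Lambda^*)^{-1}r$ for some $[r,q]\in\partial L(y,u)$. The substitution $r=-\Lambda^*p$ turns this into the stated condition. ∎
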